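# Between parallel and sequential knockoffs: counting the rounds needed for error control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based knockoff generators predict each variable from the others and add independent noise. Blain et al. (2024) proposed a sequential version, which takes $p$ rounds, and a parallel version, which takes one round and is not exchangeable. We determine how many rounds are needed for Gaussian data with $p$ variables and $n$ independently processed samples. If no variable is an input to its own predictor, the worst-case cost of exact exchangeability on a dependence graph is its treedepth, whatever the learner. Controlling the false discovery rate (FDR) for all responses and all knockoff statistics can be much cheaper. When $p$ lies between a power of $n$ and $e^{n/2}$, it takes $\log_2\log n+O(1)$ rounds on a Markov chain and $\Theta(\log^{d-1}n)$ rounds on a nearest-neighbor field in dimension $d\ge2$. In the worst case over precision matrices within $1/3$ of the identity, it takes $\min(n,p)$ rounds up to logarithmic factors. The FDR lower bounds cover all generators with linear predictors and independent Gaussian noise whose knockoffs are neither too close to nor too far from the originals. With too few rounds, their worst-case FDR is near one. The upper bounds use exact conditional laws.

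## 1. Introduction

In brain imaging and genomics, one often seeks the variables that remain informative about an outcome once all other variables are known. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) do this with a bound on the FDR, by comparing each variable with a synthetic control. The bound holds for any response model and any knockoff statistic, provided that variables and controls are exchangeable.

The Sequential Conditional Independent Pairs (SCIP) algorithm of Candès et al. (2018) produces exchangeable controls one at a time. Kormaksson et al. (2020) implemented it with penalized regressions, and Blain et al. (2024) with regressions and shuffled residuals. Each regression takes the earlier knockoffs as inputs, so the $p$ fits must wait for one another. Blain et al. therefore also proposed running all the fits at once, without these inputs. They showed that this distorts the covariance of the knockoffs, but found that it works well in their experiments.

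These two algorithms are the ends of a scale. One can split the variables into $R$ batches, treat each batch in parallel, and pass its knockoffs to later batches. We ask how small $R$ can be. For the generators defined in Section 3, and for $n^\alpha\le p\le e^{n/2}$ with $\alpha>0$ fixed, the answer is as follows.

| Gaussian design | Rounds for exact exchangeability | Rounds for worst-case FDR near the target |
|---|---|---|
| Markov chain | $\lceil\log_2(p+1)\rceil$ | $\log_2\log n+O(1)$ |
| Lattice, $d\ge2$ | $\Theta(p^{1-1/d})$ | $\Theta(\log^{d-1}n)$ |
| Worst case with precision matrix within $1/3$ of $\mathbf I$ | $p$ | between $c\min(n,p/\log p)$ and $\min(p,Cn\log^2p)$ |

The lower bounds in the last column concern non-degenerate linear generators. These may choose the batches, the coefficients and the noise levels with full knowledge of the design. Thus $\log^2n$ is the right order for a three-dimensional field. For dense designs with $n\ge p$, no such generator saves more than a factor of order $\log p$ over the sequential algorithm.

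Section 2 recalls the knockoff framework. Section 3 introduces generation in rounds and settles the exact problem. Section 4 treats FDR control, and Section 5 discusses earlier work and limitations. Proofs are in the appendices.

## 2. Knockoff framework

**Notation.** We write $[p]=\{1,\dots,p\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|\mathbf A|$ is the matrix of absolute values of the entries of $\mathbf A$. Let $\operatorname{dist}_k(\mathbf Z)$ be the Frobenius distance from $\mathbf Z$ to the matrices of rank at most $k$. The singular value decomposition gives
$$\operatorname{dist}_k(\mathbf Z)^2\ge\|\mathbf Z\|_F^2-k\|\mathbf Z\|^2.\tag{1}$$

**Problem setup.** The covariates are $X\sim\mathcal N(0,\boldsymbol\Sigma)$. We scale them to have unit conditional variances, so that $\boldsymbol\Sigma^{-1}=\mathbf I+\mathbf A$ where $\mathbf A$ has zero diagonal. The dependence graph $\mathcal G$ joins $j$ and $k$ when $A_{jk}\ne0$. We observe $n$ independent copies of $(X,Y)$, and $\mathcal H_0=\{j:Y\perp X_j\mid X_{-j}\}$ is the set of null variables.

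**Knockoffs.** A generator draws $\tilde X$ from $X$, separately for each sample and without using $Y$. It is *exchangeable* if swapping $X_j$ and $\tilde X_j$ preserves the law of $(X,\tilde X)$ for every $j$. Set
$$U=X+\tilde X,\qquad D=X-\tilde X,\qquad s_j=\tfrac12\mathbb E[D_j^2],\qquad\mathbf S=\operatorname{diag}(s_j).$$
Swapping the $j$-th pair changes the sign of $D_j$ and nothing else. Let $\boldsymbol\Gamma$ be the covariance matrix of $(X,D)$. A centered Gaussian pair is exchangeable exactly when $\boldsymbol\Gamma$ equals
$$\boldsymbol\Gamma_{\mathbf S}=\begin{pmatrix}\boldsymbol\Sigma&\mathbf S\\ \mathbf S&2\mathbf S\end{pmatrix}.$$

**Statistical inference.** A knockoff statistic is a function $W\in\mathbb R^p$ of the data such that swapping the $j$-th pair of columns changes the sign of $W_j$ and leaves the other coordinates unchanged. At level $q\in(0,1)$, the knockoff filter selects $\{j:W_j\ge T\}$, where
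$$T=\min\Big\{t\in\{|W_j|\}\setminus\{0\}:\ 1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}\Big\}$$
and $\min\emptyset=\infty$. We put $K=\lceil1/q\rceil$.

Let $\mathrm{FDR}^*$ be the supremum of the FDR over all laws of $Y$ given $X$ and all knockoff statistics. The theorem of Candès et al. (2018) states that exchangeable generators have $\mathrm{FDR}^*\le q$.

## 3. Knockoff generation in rounds

### 3.1 Schedules and generators

A *schedule* is an ordered partition $(B_1,\dots,B_R)$ of $[p]$ into nonempty sets. We write $F_r=B_1\cup\dots\cup B_{r-1}$.

**Definition 1 (Generator with $R$ rounds).** In round $r$, the variables $\tilde X_j$, $j\in B_r$, are drawn independently given $(X,\tilde X_{F_r})$. The generator is called

- *blind* if the law used to draw $\tilde X_j$ depends only on $(X_{-j},\tilde X_{F_r})$;
- *linear* if $\tilde X_j$ is a linear function of $(X,\tilde X_{F_r})$ plus an independent $\mathcal N(0,\sigma_j^2)$ variable, with $\sigma_j>0$;
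- the *oracle generator* of the schedule if $\tilde X_j$ is drawn from $\mathcal L(X_j\mid X_{-j},\tilde X_{F_r})$, computed under the joint law produced so far.

With exact regressions and independent draws from the residual laws, Algorithms 2 and 3 of Blain et al. (2024) are the oracle generators with $R=p$ and $R=1$. A Lasso fitted on separate data, with Gaussian noise added, gives a linear generator. Linear generators need not be blind.

Taking $\tilde X$ almost equal to $X$ is almost valid and is useless. Our FDR lower bounds therefore need a condition on the $s_j$.

**Definition 2 (Non-degeneracy).** Suppose $\|\mathbf A\|\le\rho<1$, and fix $0<\underline s\le\bar s<2/(1+\rho)$. A linear generator is *non-degenerate* if $\underline s\le s_j\le\bar s$ for all $j$.

The upper limit keeps $\boldsymbol\Gamma_{\mathbf S}$ away from singularity. It always allows $\bar s=1$, the value of $s_j$ for a fresh draw from $\mathcal L(X_j\mid X_{-j})$. Below, $c$ and $C$ are positive constants depending only on $\rho,\underline s,\bar s$ and the lattice dimension $d$.

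### 3.2 The error of the oracle generator

**Proposition 1 (Covariance of oracle knockoffs).** *The oracle generator of any schedule is linear. Define matrices $\mathbf A^{(r)}$, indexed by $[p]\setminus F_r$, by $\mathbf A^{(1)}=\mathbf A$ and*
$$A^{(r+1)}_{ab}=A^{(r)}_{ab}+\sum_{j\in B_r}\frac{A^{(r)}_{aj}A^{(r)}_{jb}}{1+A^{(r)}_{jj}}.\tag{2}$$
*Then $s_j=1/(1+A^{(r)}_{jj})\le1$ for $j\in B_r$. The matrices $\boldsymbol\Gamma$ and $\boldsymbol\Gamma_{\mathbf S}$ agree except in the entries*
$$\operatorname{Cov}(D_j,D_k)=s_js_kA^{(r)}_{jk},\qquad j\ne k\in B_r.\tag{3}$$
*Moreover, $s_j\ge1-\rho$ if $\||\mathbf A|\|\le\rho<1$, and $s_j\ge3/5$ if $\|\mathbf A\|\le1/3$.*

For one round and two variables with correlation $t$, formula (3) gives knockoffs with correlation $t^3$, as computed by Blain et al. (2024, Appendix D). The last assertion shows that, for the designs of Section 4, every oracle generator is non-degenerate for suitable $\underline s,\bar s$.

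### 3.3 Exact exchangeability

A *conflict* is a path in $\mathcal G$ whose two endpoints lie in the same round and whose interior vertices, if any, lie in strictly earlier rounds. Its length is its number of edges. A schedule without conflicts is known as a vertex ranking. The least number of rounds of such a schedule is the treedepth $\operatorname{td}(\mathcal G)$ (Bodlaender et al., 1995; Nešetřil and Ossona de Mendez, 2006).

Call a design *coherent* if $\|\mathbf A\|<1$ and $\mathbf A$ becomes entrywise nonnegative after changing the signs of some variables. Every graph carries coherent designs, with $\|\mathbf A\|$ as small as desired.

**Theorem 1 (Rounds for exact exchangeability).**

*(a) For every Gaussian design, some schedule with $\operatorname{td}(\mathcal G)$ rounds has an exchangeable oracle generator.*

*(b) For a coherent design, every exchangeable blind generator, linear or not, has at least $\operatorname{td}(\mathcal G)$ rounds.*

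The treedepth is $\lceil\log_2(p+1)\rceil$ for a path and $p$ for a complete graph. It is $\Theta(p^{1-1/d})$ for a lattice of dimension $d\ge2$ (Lemma 2 in Appendix C).

## 4. When parallel generation fails: rounds and error control

### 4.1 Spatial designs

Let $p=m^d$ and let $\mathcal G$ be the nearest-neighbor graph on $[m]^d$. The *lattice design* has $A_{jk}=-\rho/(2d)$ on edges, with $\rho\in(0,1)$ fixed. It is a Markov analogue of the smooth fields simulated by Blain et al. It is coherent because $\mathcal G$ is bipartite.

**Theorem 2 (Rounds on a lattice).** *Consider the lattice design.*

*(a) Let $\nu=\min(n,p)$ exceed a constant depending on $q,d,\rho,\underline s,\bar s$. Every non-degenerate linear generator with*
$$R\le\log_2\log\nu-C\quad(d=1),\qquad R\le c\log^{d-1}\nu\quad(d\ge2)$$
*has $\mathrm{FDR}^*\ge1-Ke^{-\sqrt n/4}$.*

*(b) Let $\varepsilon\in(0,1/2]$ and $p\le\varepsilon e^n$. There is an explicit schedule with*
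$$R\le\log_2\log(n/\varepsilon)+C\quad(d=1),\qquad R\le C\log^{d-1}(n/\varepsilon)\quad(d\ge2)$$
*whose oracle generator has $\mathrm{FDR}^*\le q+\varepsilon$.*

No bounded number of rounds suffices, however close the fixed parameter $\rho$ is to $1$. On a chain, a bounded number of additional rounds takes the worst-case FDR from nearly $1$ to nearly $q$.

### 4.2 Dense designs

**Theorem 3 (Rounds for dense dependence).** *Take $\rho=1/3$.*

*(a) Let the entries $A_{jk}$, $j<k$, be independent $\mathcal N(0,1/(100p))$ variables. With probability tending to $1$ as $p\to\infty$, we have $\|\mathbf A\|\le1/3$ and the following holds. For every $n$, every non-degenerate linear generator with $R\le cp/\log p$ rounds has*
$$\mathrm{FDR}^*\ge1-Ke^{-cn/R}.$$

*(b) Let $\|\mathbf A\|\le1/3$, $\varepsilon\in(0,1/2]$ and $p\le\varepsilon e^n$. There is a schedule with $R\le\min\{p,\,C\varepsilon^{-2}n\log^2(p/\varepsilon)\}$ whose oracle generator has $\mathrm{FDR}^*\le q+\varepsilon$.*

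In (a), the covariance matrix is known and has condition number at most $2$. The failure is caused by parallelism alone.

### 4.3 From rounds to false discoveries

The upper bounds rest on the following adaptation of the robustness argument of Barber et al. (2020).

**Proposition 2 (Small errors preserve control).** *Suppose that an oracle generator has $\boldsymbol\Gamma\succeq\lambda\mathbf I$ with $\lambda>0$, and that every row of $\boldsymbol\Gamma-\boldsymbol\Gamma_{\mathbf S}$ has Euclidean norm at most $\delta$. There is $c_\lambda>0$ such that $\mathrm{FDR}^*\le q+\varepsilon$ whenever $\varepsilon\in(0,1/2]$, $p\le\varepsilon e^n$ and $\delta^2n\log(p/\varepsilon)\le c_\lambda\varepsilon^2$.*

For the lower bounds, let $e_j$ be the $L^2$ projection of $D_j$ on the span of $U_1,\dots,U_p,D_1,\dots,D_{j-1}$. Put
$$\kappa_j^2=\frac{\operatorname{Var}e_j}{\operatorname{Var}D_j},\qquad\beta^2=\sum_{j=1}^p\kappa_j^2.$$
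Exchangeable generators have $\beta=0$.

**Proposition 3 (Large errors destroy control).** *A linear generator with $\beta^2\ge2K$ has $\mathrm{FDR}^*\ge1-K\exp(-n\beta^2/(4p))$. Gaussian linear response models suffice to obtain this bound.*

It remains to show that few rounds force $\beta$ to be large. Let $\mathbf N_r$ be the conditional covariance of $D_{B_r}$ given $(X,D_{F_r})$ under the exchangeable law $\mathcal N(0,\boldsymbol\Gamma_{\mathbf S})$. Under the generator's own law, this conditional covariance is diagonal.

The two matrices need not be close. A generator could sacrifice a few knockoffs to carry shared randomness to later rounds, or spread such information thinly over many knockoffs. The next result, our main tool, shows that this buys only a correction of low rank.

**Proposition 4 (Constraint imposed by rounds).** *For every non-degenerate linear generator, there are an integer $k\le C\beta^2$ and matrices $\boldsymbol\Psi_r$, each the sum of a diagonal matrix and a matrix of rank at most $k$, such that*
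$$\sum_{r=1}^R\|\mathbf N_r-\boldsymbol\Psi_r\|_F^2\le C\beta^2.$$

The constant does not depend on $R$, so errors do not compound from round to round.

## 5. Discussion

The closest result is the calculation of Blain et al. (2024) showing that one round of oracle generation is not exchangeable. Our results extend it to all schedules, replace a covariance discrepancy by a bound on the FDR, and give matching constructions.

Bates et al. (2021) bound the number of density evaluations needed for exact knockoffs and give algorithms governed by treewidth. That measures total work, whereas we count sequential stages. Barber et al. (2020) relate FDR inflation to errors in the conditional laws, and Zhang (2026) shows that the knockoff threshold can fail when null signs are dependent. Neither concerns schedules. Wen et al. (2026) study the serial depth of masked diffusion samplers for a prescribed target law. Here the generator may choose its target, and may violate exchangeability as long as the FDR survives.

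Several ingredients come from other fields. Conflicts are the fill paths of sparse elimination (Rose et al., 1976), and our lattice schedule is a truncated nested dissection (George, 1973). Rankings that constrain only short paths were studied by Karpas et al. (2015). We also use walk expansions (Malioutov et al., 2006) and a congestion argument in the style of Leighton and Rao (1999).

The lower bounds have limits.

- They concern the worst case over responses and statistics, which is what the knockoff guarantee promises. Our statistic uses knowledge of the design and the generator. Particular statistics can be more robust (Fan et al., 2025), so there is no contradiction with the experiments of Blain et al.
- They require independent noise within a round. Gaussian knockoffs drawn with correlated noise fall outside the model, as does reusing one residual permutation for several variables.
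- They do not cover regressions fitted on the samples being analyzed, and we do not know whether the upper limit $\bar s$ can be removed.

Some restriction such as linearity is needed. Given an exact knockoff $X'$, a first round could encode all the unordered pairs $\{X_j,X_j'\}$, $j\ge2$, in the digits of $\tilde X_1$. A second round could then output the member of each pair that differs from $X_j$. The result is exchangeable in every coordinate except the first.

## Appendix A. Proofs of Proposition 1 and Theorem 1

We first describe the exchangeable target.

**Lemma 1 (The target law).** *Let $\|\mathbf A\|\le\rho<1$ and $\underline s\le s_j\le\bar s<2/(1+\rho)$. Put $g_j=2/s_j-1$ and $\mathbf G=\operatorname{diag}(g_j)$. Then $c\mathbf I\preceq\boldsymbol\Gamma_{\mathbf S}\preceq C\mathbf I$. For distinct $a,b\in B_r$ and $F=F_r$,*
$$(\mathbf N_r)_{ab}=-s_as_b\big(A_{ab}+\mathbf A_{aF}(\mathbf G_{FF}-\mathbf A_{FF})^{-1}\mathbf A_{Fb}\big).\tag{4}$$
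*If the design is coherent and $a=v_0,v_1,\dots,v_\ell=b$ is a conflict, then*
$$|(\mathbf N_r)_{ab}|\ge\underline s^2(\underline s/2)^{\ell}\prod_{i=1}^\ell|A_{v_{i-1}v_i}|.\tag{5}$$

*Proof.* The matrix $\boldsymbol\Gamma_{\mathbf S}$ is the covariance of $(V+D/2,D)$, where $V$ and $D$ are independent with covariances $\boldsymbol\Sigma-\mathbf S/2$ and $2\mathbf S$. We have $\boldsymbol\Sigma\preceq(1-\rho)^{-1}\mathbf I$ and $\boldsymbol\Sigma-\mathbf S/2\succeq((1+\rho)^{-1}-\bar s/2)\mathbf I$. This gives the spectral bounds.

Next, $\operatorname{Cov}(D\mid X)=2\mathbf S-\mathbf S\boldsymbol\Sigma^{-1}\mathbf S=\mathbf S(\mathbf G-\mathbf A)\mathbf S$. Taking a Schur complement gives (4).

Since $g_j\ge2/\bar s-1>\rho$, the inverse in (4) has a convergent Neumann series. The expression in parentheses is thus a sum over walks from $a$ to $b$ with interior in $F$. Each walk contributes the product of its entries of $\mathbf A$, divided by the product of the $g_v$ over its interior visits. By coherence, all terms have the same sign. Keeping one term and using $g_v\le2/\underline s$ gives (5). ∎

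*Proof of Proposition 1.* Suppose inductively that $(X,\tilde X_{F_r})$ is a centered Gaussian vector whose precision matrix $\mathbf J$ has block $\mathbf I+\mathbf A^{(r)}$ on the variables $X_a$, $a\notin F_r$. For $j\in B_r$, let $V_j$ be the coordinate of $\mathbf J(X,\tilde X_{F_r})$ corresponding to $X_j$, and let $t_j=1/J_{jj}$. The Gaussian conditioning formula gives
$$D_j=t_jV_j-\sqrt{t_j}\,\xi_j,$$
where the $\xi_j$ are new independent standard normal variables.

The variable $V_j$ has covariance $1$ with $X_j$ and covariance $0$ with every other coordinate of $(X,\tilde X_{F_r})$. Also, $\operatorname{Cov}(V_j,V_k)=J_{jk}$. Therefore:

- $\operatorname{Var}D_j=2t_j$, so $s_j=t_j$;
- $\operatorname{Cov}(D_j,X_i)=s_j\mathbf 1\{i=j\}$;
- $\operatorname{Cov}(D_j,D_k)=0$ for $k\in F_r$, and (3) holds.

The round adds $-\sum_j(\tilde x_j-x_j+s_jV_j)^2/(2s_j)$ to the log-density. Reading off the coefficient of $x_ax_b$ gives (2) and completes the induction. The increments in (2) are positive semidefinite, so $A^{(r)}_{jj}\ge0$ and $s_j\le1$.

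Give each walk the product of the absolute values of its entries of $\mathbf A$ as its weight. Let $w_r(a,b)$ be the total weight of the walks of positive length from $a$ to $b$ with interior in $F_r$. Then
$$|A^{(r)}_{ab}|\le w_r(a,b).\tag{6}$$
This follows by induction from (2), because $\sum_{j\in B_r}w_r(a,j)w_r(j,b)$ counts the walks with interior in $F_{r+1}$ that have exactly one interior visit to $B_r$. If $\||\mathbf A|\|\le\rho$, then $w_r(j,j)\le\rho/(1-\rho)$, so $s_j\ge1-\rho$.

Finally, let $\|\mathbf A\|\le1/3$. We claim that
$$-\tfrac13\mathbf I\preceq\mathbf A^{(r)}\prec\tfrac23\mathbf I.\tag{7}$$
The left inequality is preserved by (2). For the right one, suppose $\mathbf P=\frac23\mathbf I-\mathbf A^{(r)}\succ0$. Write $B=B_r$ and let $B'$ be the set of later indices. Then $\mathbf P_{BB}\preceq\mathbf I$, so $\mathbf S_{BB}\preceq\mathbf P_{BB}^{-1}$. Hence
$$\tfrac23\mathbf I-\mathbf A^{(r+1)}=\mathbf P_{B'B'}-\mathbf P_{B'B}\mathbf S_{BB}\mathbf P_{BB'}\succeq\mathbf P_{B'B'}-\mathbf P_{B'B}\mathbf P_{BB}^{-1}\mathbf P_{BB'}\succ0.$$
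This proves (7), which gives $s_j\ge3/5$. ∎

*Proof of Theorem 1.* (a) In a schedule without conflicts, $w_r(j,k)=0$ for distinct $j,k\in B_r$. By (3) and (6), $\boldsymbol\Gamma=\boldsymbol\Gamma_{\mathbf S}$.

(b) For $j\in B_r$, exchangeability implies that $(X_j,X_{-j},\tilde X_{F_r})$ and $(\tilde X_j,X_{-j},\tilde X_{F_r})$ have the same law. A blind generator must therefore draw $\tilde X_j$ from $\mathcal L(X_j\mid X_{-j},\tilde X_{F_r})$. It is thus the oracle generator of its schedule.

Coherence gives $\||\mathbf A|\|=\|\mathbf A\|<1$, so this generator is non-degenerate by Proposition 1. Since $\boldsymbol\Gamma=\boldsymbol\Gamma_{\mathbf S}$, every $\mathbf N_r$ is diagonal. By (5), the schedule has no conflict. ∎

## Appendix B. Proofs of Propositions 2–4

*Proof of Proposition 2.* Let $\hat e_j$ be the projection of $D_j$ on the span of $U$ and $D_{-j}$, and let $v_j=\operatorname{Var}(D_j-\hat e_j)$. By Proposition 1, $\operatorname{Cov}(D_j,U_j)=0$ and $\operatorname{Cov}(D_j,U_k)=-\operatorname{Cov}(D_j,D_k)$ for $k\ne j$. With constants depending on $\lambda$, it follows that $\operatorname{Var}\hat e_j\le C\delta^2$ and $v_j\ge c$.

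The log-ratio of the density of the covariates and knockoffs to their density after swapping pair $j$ is
$$\Lambda_j=\frac2{v_j}\sum_{i=1}^nD_j^i\,\hat e_j^i,$$
where $i$ indexes samples. The summands have mean $O(\delta^2)$ and subexponential norm $O(\delta)$. Bernstein's inequality gives
$$\mathbb P(|\Lambda_j|>t+Cn\delta^2)\le2\exp\big(-c\min\{t^2/(n\delta^2),\,t/\delta\}\big).$$
Take $t=\varepsilon/8$ and recall that $\log(p/\varepsilon)\le n$. For $c_\lambda$ small enough, $\mathbb P(\max_j|\Lambda_j|>\varepsilon/4)\le\varepsilon/2$.

We finish with the leave-one-out argument of Barber et al. (2020). Let $T_j$ be the threshold computed with $W_j$ replaced by $|W_j|$, and put $Q_j=1+\#\{k\in\mathcal H_0\setminus\{j\}:W_k\le-T_j\}$. On the event $\max_j|\Lambda_j|\le\varepsilon/4$, the false discovery proportion is at most
$$q\sum_{j\in\mathcal H_0}\mathbf 1\{W_j\ge T_j,\ |\Lambda_j|\le\varepsilon/4\}/Q_j.$$
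Swapping a null pair $j$ leaves $T_j$, $Q_j$, $|\Lambda_j|$ and the conditional law of the response unchanged. The expectation of the last display is therefore at most
$$qe^{\varepsilon/4}\,\mathbb E\sum_{j\in\mathcal J}1/Q_j,\qquad\mathcal J=\{j\in\mathcal H_0:W_j\le-T_j\}.$$

Let $j,k\in\mathcal J$ with $T_j\le T_k$. Both $W_j$ and $W_k$ are at most $-T_j$, so flipping either one gives the same counts at $t=T_j$. Hence $T_k=T_j$. It follows that $Q_j\ge|\mathcal J|$ for $j\in\mathcal J$, and the sum is at most $1$. Thus $\mathrm{FDR}\le qe^{\varepsilon/4}+\varepsilon/2\le q+\varepsilon$. ∎

*Proof of Proposition 3.* Since $\kappa_j\le1$, at least $\beta^2/2\ge K$ indices have $\kappa_j^2\ge\beta^2/(2p)$. Let $\mathcal H_0$ consist of $K$ of them, and take $Y=\sum_{k\notin\mathcal H_0}X_k+\sigma\xi$ with $\xi$ standard normal. Bold letters now denote data columns.

First choose signs $\hat\eta_k$, $k\notin\mathcal H_0$, that minimize
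$$\Big\|\mathbf Y-\tfrac12\sum_{k\notin\mathcal H_0}(\mathbf U_k+\eta_k\mathbf D_k)\Big\|.$$
Set $\hat{\mathbf D}_k=\hat\eta_k\mathbf D_k$, or $0$ if the minimizer is not unique, and set $W_k=0$. Since $\boldsymbol\Gamma\succ0$, the candidate sums are almost surely distinct. Hence $\hat{\mathbf D}_k=\mathbf D_k$ for all these $k$ with probability tending to $1$ as $\sigma\to0$.

Next, visit the indices $j\in\mathcal H_0$ in increasing order. Regard $e_j$ as a linear function applied to each row, and set
$$W_j=\big\langle\mathbf D_j,\ e_j(\mathbf U,\hat{\mathbf D}_1,\dots,\hat{\mathbf D}_{j-1})\big\rangle,\qquad\hat{\mathbf D}_j=\operatorname{sign}(W_j)\mathbf D_j.$$
By induction, every $\hat{\mathbf D}_j$ is invariant under all swaps. Therefore $W$ is a knockoff statistic.

For standard normal variables $Z,Z'$ with correlation $\kappa\in(0,1)$ and for $t=\kappa/(1-\kappa^2)$,
$$\mathbb Ee^{-tZZ'}=\big(1+2t\kappa-t^2(1-\kappa^2)\big)^{-1/2}=(1-\kappa^2)^{1/2}.$$
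The correlation of $D_j$ and $e_j$ is $\kappa_j$. By Markov's inequality, $\mathbb P(\sum_iD_j^ie_j^i\le0)\le e^{-n\kappa_j^2/2}$.

Suppose that these $K$ sums are positive and that the signs $\hat\eta_k$ are correct. By induction, $\hat{\mathbf D}_j=\mathbf D_j$ and $W_j>0$ for all $j\in\mathcal H_0$. Since $1\le qK$, the filter selects exactly $\mathcal H_0$. A union bound and the limit $\sigma\to0$ conclude the proof. ∎

*Proof of Proposition 4.* **Step 1: a small error plus a low-rank error.** Put $D_j'=D_j-e_j$. These variables are mutually orthogonal and orthogonal to $U=2X-D$. Represent $X,D,D',e$ as linear images of one standard Gaussian vector, with matrices $\mathsf X,\mathsf D,\mathsf D',\mathsf E$. Let $\boldsymbol\Theta=\operatorname{diag}(2s_j\kappa_j^2)$. Then
$$\mathsf D=\mathsf D'+\mathsf E,\qquad\mathsf D'\mathsf D'^\top=2\mathbf S-\boldsymbol\Theta,\qquad(2\mathsf X-\mathsf D)\mathsf D'^\top=0.$$
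These identities give
$$\mathsf X\mathsf D^\top-\mathbf S=\mathsf X\mathsf E^\top+\tfrac12\mathsf E\mathsf D'^\top-\tfrac12\boldsymbol\Theta,$$
$$\mathsf D\mathsf D^\top-2\mathbf S=\mathsf E\mathsf D'^\top+\mathsf D'\mathsf E^\top-\boldsymbol\Theta+\mathsf E\mathsf E^\top.$$

We have $\|\mathsf X\|,\|\mathsf D'\|\le C$, $\|\mathsf E\|_F\le2\beta$ and $\|\boldsymbol\Theta\|_F\le4\beta$. Every term on the right except $\mathsf E\mathsf E^\top$ thus has Frobenius norm at most $C\beta$. The matrix $\mathsf E\mathsf E^\top$ has trace at most $4\beta^2$. Its spectral part with eigenvalues at most $1$ has Frobenius norm at most $2\beta$, and the remaining part has rank at most $4\beta^2$.

So $\boldsymbol\Gamma-\boldsymbol\Gamma_{\mathbf S}$ is the sum of a symmetric matrix of Frobenius norm at most $C\beta$ and one of rank at most $4\beta^2$. The first has at most $C\beta^2$ eigenvalues exceeding $\lambda_{\min}(\boldsymbol\Gamma_{\mathbf S})/2$ in modulus. Moving them to the second, we obtain a symmetric $\boldsymbol\Gamma'$ with
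$$c\mathbf I\preceq\boldsymbol\Gamma'\preceq C\mathbf I,\qquad\|\boldsymbol\Gamma'-\boldsymbol\Gamma_{\mathbf S}\|_F\le C\beta,\qquad k:=\operatorname{rank}(\boldsymbol\Gamma-\boldsymbol\Gamma')\le C\beta^2.$$

**Step 2: summing over rounds.** Let $\boldsymbol\Psi_r$ be the conditional covariance of $D_{B_r}$ given $(X,D_{F_r})$ under $\mathcal N(0,\boldsymbol\Gamma')$. Apply the chain rule for the Kullback–Leibler divergence, and drop the nonnegative terms due to $X$ and to the conditional means:
$$\sum_r\mathrm{KL}\big(\mathcal N(0,\boldsymbol\Psi_r)\,\|\,\mathcal N(0,\mathbf N_r)\big)\le\mathrm{KL}\big(\mathcal N(0,\boldsymbol\Gamma')\,\|\,\mathcal N(0,\boldsymbol\Gamma_{\mathbf S})\big).$$
All these matrices have spectra in $[c,C]$. Each divergence equals $\frac12\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of one covariance relative to the other. It is therefore comparable to the squared Frobenius distance, with constants independent of the dimension. Hence $\sum_r\|\boldsymbol\Psi_r-\mathbf N_r\|_F^2\le C\beta^2$.

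**Step 3: the form of $\boldsymbol\Psi_r$.** A conditional covariance is obtained by taking a principal submatrix, inverting it, taking a principal submatrix and inverting again. None of these operations increases the rank of the difference between two positive definite matrices. Under $\boldsymbol\Gamma$, the result is $\operatorname{diag}(\sigma_j^2)_{j\in B_r}$. So $\boldsymbol\Psi_r$ differs from this diagonal matrix by a matrix of rank at most $k$. ∎

We use Proposition 4 in the following form. Let $I_1,I_1',I_2,I_2',\dots$ be pairwise disjoint sets with $I_i\cup I_i'\subset B_{r(i)}$. Each block $\boldsymbol\Psi_{r(i)}[I_i,I_i']$ avoids the diagonal, so it has rank at most $k$. Therefore
$$\sum_i\operatorname{dist}_k\big(\mathbf N_{r(i)}[I_i,I_i']\big)^2\le C\beta^2,\qquad k\le C\beta^2.\tag{8}$$

## Appendix C. Proof of Theorem 2

**Lemma 2 (Short conflicts on a lattice).** *Let $L\ge1$ be an integer.*

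*(a) There is a schedule on $[m]^d$ with no conflict of length at most $L$. It has at most $\log_2L+2$ rounds if $d=1$, and at most $3d(2L)^{d-1}$ rounds if $d\ge2$. If $L\ge m$, it has no conflict at all.*

*(b) Suppose $R\le\log_2L$ if $d=1$, or $R\le L^{d-1}/(4d)$ if $d\ge2$. Then every cube of side $L$ in $[m]^d$ contains a conflict of length at most $4dL$.*

*Proof.* (a) Let $h=\lfloor\log_2L\rfloor+1$. Define the level of a vertex $x$ as the largest $\ell\le h$ such that $2^\ell$ divides some coordinate of $x$. Put two vertices in the same round when they have the same level $\ell$ and are congruent modulo $2^{\min(\ell+1,h)}$. Order the rounds by level, breaking ties arbitrarily.

Two vertices in one round of level $\ell<h$ differ in some coordinate by a nonzero multiple of $2^{\ell+1}$. Any path between them crosses a multiple of $2^{\ell+1}$ in that coordinate, so it visits a higher level and is not a conflict. Two vertices in one round of level $h$ are at distance at least $2^h>L$. If $L\ge m$, level $h$ is empty.

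Level $\ell$ uses at most $d\,2^{\min(\ell+1,h)(d-1)}$ rounds. Summing over $\ell$ gives the stated counts.

(b) Let $d=1$. In an interval without conflicts, the latest round present occurs exactly once. Induction on its two sides shows that the interval has at most $2^R-1$ vertices.

Now let $d\ge2$, and write $N=L^d$. For $u,w$ in the cube, let $\pi(u,w)$ be the path that adjusts the coordinates one after another. It has length at most $dL$. A vertex lies on at most $dL^{d+1}$ of these $N^2$ paths, since belonging to the $i$-th segment fixes $d-1$ of the $2d$ coordinates of $(u,w)$.

List the vertices of the cube in nondecreasing order of round, and let $V_t$ consist of the first $t$. Put $C_t(u)=\{w:\pi(u,w)\subset V_t\}$. Let $t$ be the first time at which $|C_t(u)|>N/2$ for some $u$, and fix this $u$.

For each $a\in C_t(u)$, at least $N/2$ paths $\pi(a,w)$ contain a vertex outside $V_{t-1}$. Record the first such vertex on each path. There are more than $N^2/4$ of these paths, so more than $L^{d-1}/(4d)$ distinct vertices are recorded. Two of them, $z$ and $z'$, lie in the same round $r$.

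Each of $z,z'$ is joined to $u$ by a walk of length at most $2dL$ whose other vertices lie in $V_t$. All vertices of $V_t$ belong to rounds at most $r$. Hence a path of length at most $4dL$ joins $z$ to $z'$ through rounds at most $r$. Its portion from $z$ to the next vertex of round $r$ is a conflict. ∎

*Proof of Theorem 2.* (a) Let $L\le m$ and suppose that $R$ satisfies the bound in Lemma 2(b). The lattice contains at least $p/(2L)^d$ disjoint cubes of side $L$, each containing a conflict. Some round $r$ therefore contains the endpoints $(a_i,b_i)$ of $M\ge p/((2L)^dR)$ disjoint conflicts of length at most $4dL$.

Let $\mathbf Z=\mathbf N_r[\{a_i\},\{b_i\}]$. By (5), $\|\mathbf Z\|_F^2\ge Me^{-CL}$. Also $\|\mathbf Z\|\le\|2\mathbf S\|\le4$. Inequalities (1) and (8) give
$$Me^{-CL}\le C\beta^2+16k\le C'\beta^2.$$
Since $R\le L^d$, we conclude that $\beta^2\ge pe^{-C_1L}$ for a constant $C_1$.

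Choose $L=\lfloor\log\nu/(2C_1)\rfloor$. For large $\nu$ we have $1\le L\le m$, and the hypothesis on $R$ implies the bound in Lemma 2(b). Then $\beta^2\ge p/\sqrt\nu\ge\sqrt p\ge2K$ and $n\beta^2/p\ge\sqrt n$. Proposition 3 gives the result.

(b) Use the schedule of Lemma 2(a). For distinct $j,k\in B_r$, every walk counted by $w_r(j,k)$ has length greater than $L$. By (3) and (6),
$$\|\boldsymbol\Gamma-\boldsymbol\Gamma_{\mathbf S}\|\le\Big\|\sum_{t>L}|\mathbf A|^t\Big\|\le\frac{\rho^{L+1}}{1-\rho}.$$
This also bounds the row norms. Take $L=\lceil C\log(n/\varepsilon)\rceil$, so that the bound is at most $c\varepsilon/n$ for a sufficiently small $c$. Since $s_j\in[1-\rho,1]$, Lemma 1 shows that $\lambda_{\min}(\boldsymbol\Gamma)$ is bounded below. Proposition 2 applies. ∎

## Appendix D. Proof of Theorem 3

**Lemma 3 (Shifted Gaussian blocks).** *Let $\mathbf Z$ be an $h\times h$ matrix of independent standard normal variables, let $\boldsymbol\Phi$ be fixed, and let $k\le h/100$. Then*
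$$\mathbb P\big(\operatorname{dist}_k(\mathbf Z+\boldsymbol\Phi)\le h/6\big)\le e^{-h^2/72}.$$

*Proof.* Put $f(\mathbf Z)=\operatorname{dist}_k(\mathbf Z+\boldsymbol\Phi)$, and let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Then
$$f(\mathbf Z)+f(\mathbf Z')\ge\operatorname{dist}_{2k}(\mathbf Z-\mathbf Z')\ge\|\mathbf Z-\mathbf Z'\|_F-\sqrt{2k}\,\|\mathbf Z-\mathbf Z'\|.$$
The standard bounds $\mathbb E\|\mathbf Z\|_F\ge\sqrt{2/\pi}\,h$ and $\mathbb E\|\mathbf Z\|\le2\sqrt h$ give $\mathbb Ef\ge h/3$. The function $f$ is $1$-Lipschitz, so Gaussian concentration gives $\mathbb P(f\le\mathbb Ef-t)\le e^{-t^2/2}$. Take $t=h/6$. ∎

*Proof of Theorem 3.* (a) The norm of this Wigner matrix tends to $1/5$ in probability, so $\|\mathbf A\|\le1/3$ with probability tending to $1$.

Fix a schedule with $R\le c_0p/\log p$ rounds. Put $h=\lfloor p/(4R)\rfloor$, which is at least $p/(8R)$ for large $p$, and put $k_0=\lfloor h/100\rfloor$. We have $\sum_r\lfloor|B_r|/(2h)\rfloor\ge R$. We can thus choose, by a deterministic rule, pairwise disjoint sets $I_1,I_1',\dots,I_R,I_R'$ of size $h$ with $I_i\cup I_i'\subset B_{r(i)}$ and $r(1)\le\dots\le r(R)$.

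Also fix $g\in[2/\bar s-1,\,2/\underline s-1]^p$. With $F=F_{r(i)}$, let
$$\boldsymbol\Phi_i(g)=\mathbf A_{I_iF}(\mathbf G_{FF}-\mathbf A_{FF})^{-1}\mathbf A_{FI_i'}$$
if $\|\mathbf A_{FF}\|\le1/3$, and $\boldsymbol\Phi_i(g)=0$ otherwise. Call block $i$ *small* if
$$\operatorname{dist}_{k_0}\big(\mathbf A_{I_iI_i'}+\boldsymbol\Phi_i(g)\big)\le h/(60\sqrt p).$$

Condition on the entries of $\mathbf A$ with an index in $F_{r(i)}$ and on the blocks $\mathbf A_{I_lI_l'}$, $l<i$. This determines $\boldsymbol\Phi_i(g)$ and the status of all earlier blocks, and it is independent of $\mathbf A_{I_iI_i'}$. By Lemma 3, block $i$ is small with conditional probability at most $e^{-h^2/72}$. The probability that at least half of the blocks are small is therefore at most
$$2^Re^{-Rh^2/144}\le2^p\exp\big(-p\log p/(9216c_0)\big).$$

There are at most $p^p$ schedules. For large $p$, a grid of mesh $p^{-2}$ in the range of $g$ has at most $p^{3p}$ points. Take $c_0$ small. With probability tending to $1$, fewer than half of the blocks are small, simultaneously for all these schedules and grid points. We work on this event, with $\|\mathbf A\|\le1/3$.

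Consider any non-degenerate linear generator with such a schedule. Let $g_j=2/s_j-1$, and let $g'$ be a nearest grid point. The resolvent identity gives
$$\|\boldsymbol\Phi_i(g)-\boldsymbol\Phi_i(g')\|_F\le Cp^{-3/2}\le h/(120\sqrt p)$$
for large $p$. By (4), at least $R/2$ blocks satisfy
$$\operatorname{dist}_{k_0}\big(\mathbf N_{r(i)}[I_i,I_i']\big)\ge\underline s^2h/(120\sqrt p).$$

Now apply (8). If $k>k_0$, then $C\beta^2\ge k>h/100$. If $k\le k_0$, then $C\beta^2\ge cRh^2/p$. In both cases $\beta^2\ge cp/R$. This exceeds $2K$ for large $p$, and Proposition 3 gives the result.

(b) The schedule with $p$ rounds is exchangeable by (3). For the other bound, we build the batches successively, using a parameter $\eta\in(0,1)$.

In round $r$, mark each remaining index independently with probability $\eta$. Keep a marked index $j$ if the sum of $(A^{(r)}_{jk})^2$ over marked $k\ne j$ is at most $2\eta$. By (7), each row of $\mathbf A^{(r)}$ has norm at most $1$. Markov's inequality shows that a marked index is kept with probability at least $1/2$. Some outcome therefore keeps at least a fraction $\eta/2$ of the remaining indices, and we take these as $B_r$.

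This process ends after at most $1+2\eta^{-1}\log p$ rounds. By (3), the rows of $\boldsymbol\Gamma-\boldsymbol\Gamma_{\mathbf S}$ have squared norm at most $2\eta$.

It remains to bound $\lambda_{\min}(\boldsymbol\Gamma)$. Let $\mathbf H$ be the block diagonal matrix with blocks $\mathbf A^{(r)}_{B_rB_r}$. Proposition 1 gives $g_j=1+2H_{jj}$, and together with (7) it gives
$$\operatorname{Cov}(D\mid X)=\mathbf S\big(\mathbf I+\operatorname{diag}(\mathbf H)+\mathbf H-\mathbf A\big)\mathbf S\succeq\tfrac13\mathbf S^2\succeq\tfrac3{25}\mathbf I.$$
Moreover, $\boldsymbol\Sigma\succeq\frac34\mathbf I$, and the regression matrix $\mathbf S\boldsymbol\Sigma^{-1}$ of $D$ on $X$ has norm at most $4/3$. Hence $\lambda_{\min}(\boldsymbol\Gamma)$ is bounded below by an absolute constant. Proposition 2 applies with $\eta=c\varepsilon^2/(n\log(p/\varepsilon))$, which gives $R\le C\varepsilon^{-2}n\log^2(p/\varepsilon)$. ∎
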